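\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bx}{\mathbf{X}}
\newcommand{\by}{\mathbf{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\anc}{anc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}

\begin{document}
\title{The resolution limit of hierarchical testing in high-dimensional
regression with hierarchically correlated variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, with the exact constant, how strong a regression coefficient
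must be before it can be located in a given cluster of correlated variables
under familywise error control. The noise is Gaussian with known variance, and
the Gram matrix is close to an ultrametric correlation matrix. Its dendrogram
is arbitrary, and correlations may approach one at a polynomial rate. This
covers Gaussian designs with unknown ultrametric correlation when
$n\gtrsim s^2\log^9p$. Here $s$ is a bound on the sparsity which grows faster
than every power of $\log p$. The result concerns clusters of size at most
$p/(2s)$ and active variables which share no cluster of size at most $p/s$ with
another active variable. The limit is an explicit max--min formula along the
dendrogram. One polynomial-time procedure, which does not use $s$ and whose
error control needs no beta-min condition, detects each cluster above its
limit. Conversely, for all but a vanishing fraction of the variables and in the
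worst case over the other coefficients, no valid procedure has a smaller
threshold. Sequential rejection with fixed weights can miss the limit by an
unbounded factor.
\end{abstract}

{\bf Keywords and phrases:} Data-driven weights; Familywise error rate;
Hierarchical clustering; Linear model; Minimal true detection; Minimax lower
bound; Sequential rejection; Sharp threshold; Ultrametric matrix.

\section{Introduction}

When covariables are nearly collinear, the data may show that a group of them
matters without showing which member does. Hierarchical testing deals with this
by descending a cluster tree for as long as the hypotheses can be rejected.
\citet{MB16b} emphasize that the size of the reported clusters then adapts to
the signal strength and to the correlations. They refine the multiplicity
adjustment by sequential rejection, and observe small gains in power. Their
error control rests on a screening property, and in their simulations with
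correlation $0.99$ the error rate often exceeds $0.9$. This leaves open which
resolution is attainable with valid error control, and whether much can be
gained from a better multiplicity adjustment. We answer both questions for
designs whose correlations are described by a dendrogram.

Throughout, the data follow
\begin{equation}\label{model}
\by=\bx\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2I),
\end{equation}
where $\bx$ is a fixed $n\times p$ matrix, possibly with $p\gg n$, and $\sigma$
is known. The active set $S_0=\supp(\beta)$ has at most $s$ elements. A set $C$
of variables is \emph{null} if the hypothesis $H_{0,C}:C\cap S_0=\emptyset$ is
true. A procedure returns a collection $\cR$ of sets, and its familywise error
rate (FWER) is the probability that $\cR$ contains a null set.

Let $\rho_D$ be the smallest correlation inside a cluster $D$, let $R_A^2$ be
the squared multiple correlation of a variable in a cluster $A$ with the
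variables outside $A$, and let $\pa(A)$ be the parent of $A$. For a variable
$j$ in a cluster $C$ define
\begin{equation}\label{limit}
t_s(j,C)=\max_{A\supseteq C}\ \min_{D:\,j\in D\subseteq C}\
\frac{2\log\big(N_s(A)/|D|\big)}{\rho_D-R_A^2},
\qquad N_s(A)=\min\{s|\pa(A)|,\,p\},
\end{equation}
where $A$ and $D$ range over clusters. We show that $t_s(j,C)$ is the critical
value of $n\beta_j^2/\sigma^2$ for detecting $C$. Under the assumptions
(A1)--(A3) below, for clusters with $|C|\le p/(2s)$ and for active variables
which are isolated in the sense of Section~\ref{sec:limit}, our results are as
follows.
\begin{itemize}
\item One procedure, computable in polynomial time, rejects $C$ with
probability tending to one when $n\beta_j^2/\sigma^2\ge(1+\eta)t_s(j,C)$. Its
FWER is controlled for all $s$-sparse $\beta$, whether or not the active
variables are isolated or strong.
\item No procedure with FWER control has such a guarantee at
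$(1-\eta)t_s(j,C)$, except on at most $p/\log p$ variables $j$.
\item For independent blocks of $m$ equi-correlated variables, the limit for a
single variable is $\max\{2\log p,\ 2\log(sm)/(1-R_{\{j\}}^2)\}$. Up to a
critical correlation, collinearity therefore costs nothing to first order.
Sequential rejection with fixed weights needs $2\log p/(1-R_{\{j\}}^2)$ for
most $j$.
\end{itemize}

\paragraph{Relation to other work.}
Hierarchical testing of variables goes back to \citet{Me08}. Its multiplicity
adjustment was improved by \citet{GS10}, \citet{GF12} and \citet{RB21}, and
\citet{MB16a,MB16b} carried it to high dimensions by repeated sample splitting.
These papers prove error control and compare procedures with each other. The
group test of \citet{GRBC21} has power guarantees when the eigenvalues of the
covariance are bounded away from zero and infinity. The test of \citet{Me15}
needs no design assumption, but comes without a sharp threshold. Sharp
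boundaries or minimax rates are known for multiple testing in sequence models
\citep{ACR24}, for variable selection with sparse Gram matrices \citep{JZZ14},
and for global detection under equi-correlated or block-correlated noise
\citep{KG21}. To our knowledge, no sharp threshold was known for the resolution
of FWER-controlling procedures in correlated regression.

Two ideas in our procedure have close precedents. For a two-level hierarchy
with independent covariables, \citet{LGY15} use that the multiplicity at the
lower level is the number of active cells times the cell size. The factor
$s|\pa(A)|$ in \eqref{limit} is the same count. Calibrating or weighting a test
by statistics which are sufficient under its null hypothesis appears in
\citet{FL22} and \citet{SJ26}. We also use the Dantzig selector \citep{CT07},
de-biasing \citep{ZZ14} and the formula for transport distances on trees
\citep{EM12}. The converse uses Maurey's sampling argument \citep{Pi81}, the
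inequality of \citet{Ka85}, and a truncated second moment as in the theory of
multiplicative chaos \citep{Be17}.

\paragraph{Outline of the paper.}
Section~\ref{sec:design} gives the assumptions and explains \eqref{limit}. The
procedure is constructed in Section~\ref{sec:blocks}, and the main theorems are
in Section~\ref{sec:main}. Section~\ref{sec:concrete} evaluates the limit for
some designs. All proofs are in the Appendix.

\section{The design and its resolution limit}\label{sec:design}

\subsection{Hierarchically correlated variables}

A \emph{hierarchy} $\cC$ is a collection of non-empty subsets of
$\{1,\dots,p\}$, called clusters, which contains the full set and all
singletons, and in which any two members are nested or disjoint. We write
$i\wedge j$ for the smallest cluster containing $i$ and $j$. Let $L=\log p$ and
$\hat\Sigma=\bx^T\bx/n$, let $e_1,\dots,e_p$ be the unit vectors, and put
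$e_0=0$. We let $p\to\infty$, fix $c_0>0$, and assume the following.
\begin{itemize}
\item[(A1)] \emph{Hierarchical correlation:} $\Sigma_{ij}=\rho_{i\wedge j}$,
where $\rho_{\{j\}}=1$, $0\le\rho_C\le1-p^{-c_0}$ for $|C|>1$, and
$\rho_D\ge\rho_C$ for $D\subseteq C$.
\item[(A2)] \emph{Approximation property:} with $h_{ij}=1-e_i^T\Sigma e_j$, for
all $i\ne j$ and $i'\ne j'$ in $\{0,\dots,p\}$,
\[
|(e_i-e_j)^T(\hat\Sigma-\Sigma)(e_{i'}-e_{j'})|\le\delta\sqrt{h_{ij}h_{i'j'}}.
\]
\item[(A3)] \emph{Sparsity range:} $s\le p/2$, $\ \delta s\le L^{-4}$ and
$\log s/\log L\to\infty$.
\end{itemize}
The height of a cluster is $h_C=1-\rho_C$. The full set is given a formal parent
of size $p$, with $\rho=0$ and $h=1$.

Matrices as in (A1) are called ultrametric. They include equi-correlation,
blocks and nested blocks. The depth, degrees and balance of the tree are
unrestricted. The smallest eigenvalue of $\Sigma$, even on $2$-sparse vectors,
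can be $p^{-c_0}$. The next result shows that $\cC$ and $\Sigma$ can be computed
from a random design.

\begin{prop}\label{prop:random}
Let the rows of $\bx$ be independent $\mathcal N_p(0,\Sigma^*)$, where
$\Sigma^*$ satisfies (A1), and let $L=o(n)$. Apply single linkage to the
dissimilarities $\|\bx(e_i-e_j)\|_2^2/(2n)$. Let $\cC$ be the resulting
hierarchy, and let $h_C$ be the merging heights, truncated at $1$. With
probability tending to one, the corresponding $\Sigma$ satisfies (A1) with
constant $c_0+1$, and both $\Sigma$ and $\Sigma^*$ satisfy (A2) with
$\delta=O(\sqrt{L/n})$.
\end{prop}

For such designs, $\delta s\le L^{-4}$ holds when $n$ exceeds a constant
multiple of $s^2L^9$. Our theorems then apply conditionally on $\bx$, to the
computed dendrogram as well as to the true one.

\subsection{The limit}\label{sec:limit}

All variables in a cluster $A$ have the same correlations with the variables
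outside $A$. They therefore have the same vector $\gamma_A\in\mathbb R^p$ of
regression coefficients on these variables. It is zero on $A$ and equals
$(\Sigma_{A^c,A^c})^{-1}\Sigma_{A^c,j}$ on $A^c$, for any $j\in A$. We set
\[
R_A^2=\gamma_A^T\Sigma\gamma_A,\qquad r_A=1-R_A^2 .
\]
The denominators in \eqref{limit} are non-negative, and positive for $D=\{j\}$,
by Lemma~\ref{lem:geom}. A ratio with denominator zero is read as $+\infty$.

The formula has the following meaning. A rejection of $C$ implies a rejection
of every $A\supseteq C$, which explains the maximum. A test of $H_{0,A}$ can aim
at the factor shared by the variables of a smaller cluster $D$. This factor has
variance $\rho_D$, of which the variables outside $A$ reproduce $R_A^2$. The
number of competing directions is about $N_s(A)/|D|$, since errors can only
begin at null children of non-null clusters. A larger $D$ thus gives less signal
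and less multiplicity, and the minimum picks the best compromise.

We call $j\in S_0$ \emph{isolated} if no cluster of size at most $p/s$ contains
both $j$ and another active variable. This excludes cancellation or
reinforcement by close neighbours. If $S_0$ is a uniformly random set of size
$s_0$, each active variable is isolated with probability at least $1-s_0/s$. So
most active variables are then isolated for $s\ge s_0L$, and under (A3) a factor
$L$ in $s$ does not affect \eqref{limit} to first order. We only consider
clusters with $|C|\le p/(2s)$. A much larger cluster would contain one of $s$
randomly placed variables by chance.

\section{A construction based on three building blocks}\label{sec:blocks}

\subsection{De-biasing along the dendrogram}

For $f\in\mathbb R^p$ write $f(C)=\sum_{i\in C}f_i$, and define the norm
\[
\|f\|_{\cC}=\sum_{C\in\cC}\omega_C|f(C)|,\qquad
\omega_C=\sqrt{h_{\pa(C)}}-\sqrt{h_C}.
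\]
In this norm it is cheap to move a coefficient between highly correlated
variables. Let $\hat\beta$ minimize $\|\cdot\|_{\cC}$ subject to
\begin{equation}\label{dantzig}
|(e_i-e_j)^T\bx^T(\by-\bx\hat\beta)|\le4\sigma\sqrt{nLh_{ij}}
\qquad(0\le i<j\le p).
\end{equation}
This is a linear program. All our statistics have the form
\[
W(f)=\frac{\sqrt n}{\sigma}\,f^T\Big(\Sigma\hat\beta+
\frac1n\bx^T(\by-\bx\hat\beta)\Big).
\]

\subsection{Multi-scale p-values}

For a cluster $D$ let $a_D$ be the vector with entries
$\min_{j\in D}\Sigma_{ij}$, $i=1,\dots,p$, and let $u_D=\Sigma^{-1}a_D$. This is
the best linear predictor of the factor shared by $D$, and $u_{\{j\}}=e_j$. For
$D\subseteq C$ put
\[
f_{C,D}=\frac{u_D-\gamma_C}{(\rho_D-R_C^2+r_C/L)^{1/2}} .
\]
The \emph{type} of a non-singleton cluster $D$ is
$(\lfloor\log_2|D|\rfloor,\lfloor L\log h_D\rfloor)$, and the singletons form one
more type. There are $O(L^3)$ types. Let $\cD_C$ consist of the clusters which
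are maximal for their type among the clusters contained in $C$. Maximal clusters
of one type are disjoint, so $w_C=\sum_{D\in\cD_C}|D|$ is $O(L^3)|C|$. Define
\[
p^C=\min_{D\in\cD_C}\frac{w_C}{|D|}\exp\big(-W(f_{C,D})^2/2\big).
\]

\subsection{Multiplicity adjustment from the outside variables}

The variables outside $C$ carry evidence on whether there is a signal near $C$.
We use this evidence to distribute the significance level, so that no sample
splitting is needed. For $C\subseteq A$ put
\[
g_{A,C}=\frac{\gamma_C-\gamma_A}{(R_C^2-R_A^2+r_A/L)^{1/2}} .
\]
For $k\in\{1,2,4,\dots\}$ with $k\le p$, let $\cC_k=\{C\in\cC:|C|\le p/k\}$. For
$C\in\cC_k$ define
\begin{equation}\label{weights}
v_k(C)=\min_{A\in\cC_k,\,A\supseteq C}\frac{\exp(W(g_{A,C})^2/2)}{N_k(A)},\qquad
F_k=\sum_{i=1}^p\ \max_{C\in\cC_k,\,C\ni i}v_k(C),\qquad
m_k(C)=\frac{L^8F_k}{|C|\,v_k(C)} .
\end{equation}

\subsection{The procedure}\label{sec:procedure}

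Fix $\alpha\in(0,1)$. For each $k$, start at the maximal clusters of $\cC_k$ and
descend for as long as the adjusted p-values are significant. That is,
\[
\cR_k=\{C\in\cC_k:\ p^Bm_k(B)\le\alpha\text{ for all }B\in\cC_k
\text{ with }B\supseteq C\},\qquad \hat\cR=\bigcup_k\cR_k .
\]
The procedure does not use $s$. It requires one linear program, $O(p)$ linear
systems and $O(p^2)$ statistics $W$.

\section{Familywise error control and optimality}\label{sec:main}

\begin{theo}\label{theo:upper}
Assume (A1)--(A3) and fix $\eta>0$. The following holds uniformly over all
$\beta$ with $|S_0|\le s$.
\begin{itemize}
\item[(i)] The FWER of $\hat\cR$ tends to zero. In particular it is at most
$\alpha$ for large $p$.
\item[(ii)] $\PP[C\in\hat\cR]\to1$, uniformly over isolated $j\in S_0$ and
clusters $C\ni j$ with $|C|\le p/(2s)$ and
\[
n\beta_j^2/\sigma^2\ge(1+\eta)\,t_s(j,C).
\]
\end{itemize}
\end{theo}

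The converse applies to every procedure. It may be randomized, may know $s$ and
$\Sigma$, and may report sets which are not clusters.

\begin{theo}\label{theo:lower}
Assume (A1)--(A3), fix $\alpha,\eta\in(0,1)$, and let $p$ be large. Let $\cR$ be
any procedure with FWER at most $\alpha$ for all $\beta$ with $|S_0|\le s$. Then
all but at most $p/L$ variables $j$ have the following property. For every
cluster $C\ni j$ with $|C|\le p/(2s)$ there is a $\beta$ with $|S_0|\le s$, in
which $j$ is active and isolated, such that
\[
n\beta_j^2/\sigma^2\ge(1-\eta)\,t_s(j,C)\qquad\text{and}\qquad
\PP[\cR\text{ contains a subset of }C]\le\alpha+\eta .
\]
\end{theo}

Some exceptional variables must be allowed, because a procedure can spend its
whole level on a few variables chosen in advance. Theorem~\ref{theo:lower} is a
minimax statement: the other coefficients are chosen to be unfavourable. In the
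proof they imitate many further signals, each by a sparse combination of
neighbouring variables.

The next result concerns the sequential rejection scheme of \citet{GS10}. It
starts from $\cR=\emptyset$ and repeatedly adds all $C$ with
$\tilde p^{\,C}m_C(\cR)\le\alpha$. We say that it has \emph{fixed weights} if the
functions $m_C(\cdot)$ do not depend on $\by$, are non-increasing in $\cR$, and
satisfy $\sum_{C\notin\cF}1/m_C(\cF)\le1$ for every $\cF$ of the form
$\{C\in\cC:C\cap S\ne\emptyset\}$. This covers Holm's method, the method of
\citet{Me08} and the inheritance procedure, with their Shaffer improvements.

\begin{prop}\label{prop:fixed}
Assume (A1)--(A3) and fix $\eta\in(0,1)$. Consider sequential rejection with
fixed weights and any p-values $\tilde p^{\,C}$ which are valid whenever
$|S_0|\le s$. For all but at most $4p/L$ variables $j$, if $S_0=\{j\}$ and
$n\beta_j^2/\sigma^2\le(1-\eta)\,2L/r_{\{j\}}$, then $\{j\}$ is rejected with
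probability at most $\alpha+o(1)$.
\end{prop}

With fixed weights, a hierarchy thus gives no first-order gain over the
Bonferroni threshold for single variables. The weights of \citet{MB16b} depend
on a screening step and are not covered by Proposition~\ref{prop:fixed}.

\section{Some concrete designs}\label{sec:concrete}

\subsection{Independent blocks}

Take independent blocks of size $m$, $2\le m\le p/(2s)$, with correlation $\rho$
inside each block. For a block $B$ and $j\in B$ we have $R_B^2=0$ and
$r_{\{j\}}=(1-\rho)(1+(m-1)\rho)/(1+(m-2)\rho)$. Hence
\[
t_s(j,B)=\min\Big\{\frac{2\log(p/m)}{\rho},\,2\log p\Big\},\qquad
t_s(j,\{j\})=\max\Big\{2\log p,\,\frac{2\log(sm)}{r_{\{j\}}}\Big\}.
\]
As long as $r_{\{j\}}\ge\log(sm)/\log p$, a single variable is found at the
threshold $2\log p$ of an orthogonal design. For $m=2$ and $s=p^{1/10}$, this
holds up to $\rho=\sqrt{0.9}\approx0.95$, where fixed weights need ten times as
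large a value of $n\beta_j^2/\sigma^2$. In general the ratio is at least
$\min\{1/r_{\{j\}},\log p/\log(sm)\}$ to first order. It diverges if $\rho\to1$
and $sm=p^{o(1)}$.

\subsection{Nested blocks}

Take levels $0,\dots,H$ with block sizes $p^{\lambda_l}$ and correlations
$\rho_l$, where $1=\lambda_0>\dots>\lambda_H=0$ and $0=\rho_0<\dots<\rho_H=1$ are
fixed. Let $s=p^\vartheta$ with $0<\vartheta<1$. A block $A$ of level $i+1$ has a
diverging number of siblings, and averaging over them shows $R_A^2\to\rho_i$. For
a block $C$ of level $q$ with $\lambda_q<1-\vartheta$ we obtain
\[
\frac{t_s(j,C)}{2\log p}\ \longrightarrow\
\max_{0\le i<q}\ \min_{q\le l\le H}\
\frac{\min\{\vartheta+\lambda_i,1\}-\lambda_l}{\rho_l-\rho_i}.
\]
Several levels can have the same limit, so the attainable resolution may jump
as the signal grows. If $\rho_l\le1-\vartheta-\lambda_l$ for all $0<l<H$, the
right-hand side is $1$ for every $q$. The coarsest blocks then become detectable
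at the same signal strength as the variable itself.

\section{Conclusions}

For hierarchically correlated designs and isolated active variables,
\eqref{limit} describes the resolution attainable under FWER control. The
relevant multiplicity is governed by the sparsity and the local cluster sizes,
and weights computed from the variables outside each cluster attain it. The gain
over fixed weights can be unbounded.

The results are asymptotic and of first order. We have not optimized the powers
of $\log p$ in the procedure, which make it very conservative for moderate $p$,
and we make no empirical claims. Unknown $\sigma$, active variables which are not
isolated, and correlations which are far from ultrametric are not treated by our
optimality results.

\section{Appendix}

We take $p$ large throughout. Constants $c$, and those in $O(\cdot)$, depend only
on $c_0$, $\alpha$ and $\eta$, and may change from line to line. By (A3),
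$L^{O(1)}=s^{o(1)}$ and $\delta L^{O(1)}\to0$. Write
\[
\theta=\frac{\sqrt n\,\beta}{\sigma},\qquad
\langle f,g\rangle=f^T\Sigma g,\qquad \|f\|^2=\langle f,f\rangle,\qquad
\xi(f)=\frac{f^T\bx^T\varepsilon}{\sigma\sqrt n}.
\]
Then $\xi$ is a centered Gaussian process with covariance $f^T\hat\Sigma g$.
Orthogonality refers to $\langle\cdot,\cdot\rangle$, and $\Pi_A$ is the
projection onto the orthogonal complement of $\{e_i:i\notin A\}$. For standard
normal $z$ we use $\PP[|z|\ge x]\le e^{-x^2/2}$. Ordering the variables $i$ by
$|i\wedge j|$ shows that
\begin{equation}\label{harmonic}
\sum_{i=1}^p\frac1{|i\wedge j|}\le\sum_{m=1}^p\frac1m\le1+L .
\end{equation}

Let $\ell_C=\rho_C-\rho_{\pa(C)}$, let $\zeta_C$ be independent standard normal
variables, and put $Z_D=\sum_{C\supseteq D}\sqrt{\ell_C}\,\zeta_C$. The vector
$(Z_{\{i\}})_i$ has covariance $\Sigma$. We identify $f$ with
$\sum_if_iZ_{\{i\}}$, so that $\|\cdot\|$ is the $L^2$ norm and
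\begin{equation}\label{energy}
\|f\|^2=\sum_{C\in\cC}\ell_Cf(C)^2 .
\end{equation}

We use two published results.
\begin{itemize}
\item \citet{MMS94}: let $M$ be a symmetric non-negative matrix with positive
diagonal, $M_{ij}\ge\min\{M_{il},M_{lj}\}$ for all $i,j,l$, and $M_{ii}>M_{ij}$
for $j\ne i$. Then $M$ is invertible, and $M^{-1}$ has non-positive off-diagonal
entries and non-negative row sums.
\item \citet{Ka85}: let $U,V$ be centered Gaussian vectors with
$\EE U_iU_j\le\EE V_iV_j$ for all $i,j$, let $\pi_j\ge0$, and let $\psi$ be convex
on $[0,\infty)$ with polynomial growth. Then
$\EE\psi(\sum_j\pi_je^{U_j-\EE U_j^2/2})\le\EE\psi(\sum_j\pi_je^{V_j-\EE V_j^2/2})$.
\end{itemize}

\subsection{Two preliminary lemmas}

\begin{lemm}\label{lem:geom}
Let $j\in D\subseteq C\subseteq A$, where $D,C,A$ are clusters.
\begin{itemize}
\item[(a)] We have $r_A\ge h_{\pa(A)}$ and $\|u_D-u_C\|^2\le\rho_D-\rho_C$. The
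vectors $\gamma_C-\gamma_A$ and $u_D-\gamma_A$ are orthogonal to $e_i$ for all
$i\notin A$, and
\[
\langle\gamma_C-\gamma_A,e_j\rangle=\|\gamma_C-\gamma_A\|^2=R_C^2-R_A^2,\qquad
\langle u_D-\gamma_A,e_j\rangle=\rho_D-R_A^2\ge\|u_D-\gamma_A\|^2 .
\]
\item[(b)] The vectors $\gamma_A$ and $u_D$ have non-negative entries. Moreover
$\|e_j-\gamma_A\|_{\cC}\le c\sqrt{Lr_A}$ and $\|e_j-u_D\|_{\cC}\le c\sqrt{Lh_D}$.
\item[(c)] For every family $\cA$ of disjoint clusters and every $f$,
$\sum_{A\in\cA}\|\Pi_Af\|^2\le2\|f\|^2$.
\item[(d)] Every $f$ can be written as $\sum\mu_{il}(e_i-e_l)$, with $i\ne l$ in
$\supp(f)\cup\{0\}$, $\mu_{il}\ge0$ and
$\sum\mu_{il}\sqrt{h_{il}}\le\|f\|_{\cC}$. Consequently
$|f^T(\hat\Sigma-\Sigma)g|\le\delta\|f\|_{\cC}\|g\|_{\cC}$.
\end{itemize}
\end{lemm}

\begin{proof}
(a) The vector $u_D$ is the projection of $Z_D$ onto the span of all
$Z_{\{i\}}$. The vector $\gamma_A$ is the projection onto the span of the
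$Z_{\{i\}}$, $i\notin A$, of each of $Z_{\{j\}}$, $Z_D$ and $Z_{\pa(A)}$. Since
$\EE Z_D^2=\EE Z_DZ_{\{j\}}=\rho_D$, the claims follow from Pythagoras' theorem
and the fact that projections are contractions.

(b) By the result of \citet{MMS94}, the coefficients for regressing one
coordinate of an ultrametric vector on the others are non-negative, with sum at
most one. Apply this to the coordinates $\{j\}\cup A^c$ to obtain $\gamma_A$. To
obtain $u_D$ for $|D|>1$, append the coordinate $Z_D+\sqrt{h_D}\,\zeta$ with a
new standard normal $\zeta$. The case $|D|=1$ is trivial.

Let $\pi$ be either vector, put its missing mass on the index $0$, and draw $I$
from it. For $B\ni j$ and $h_B\le t<h_{\pa(B)}$, we have $h_{jI}>t$ exactly when
$I\notin B$. So \eqref{energy} gives
$\|e_j-\pi\|^2\ge\int_0^1\PP[h_{jI}>t]^2dt$. Also
$\|e_j-e_i\|_{\cC}\le2\sqrt{h_{ji}}$ for all $i$. Splitting the following
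integral at $t_0=p^{-c_0}$ and using the Cauchy--Schwarz inequality,
\[
\|e_j-\pi\|_{\cC}\le2\,\EE\sqrt{h_{jI}}
=\int_0^1\frac{\PP[h_{jI}>t]}{\sqrt t}\,dt
\le2\sqrt{t_0}+\sqrt{c_0L}\,\|e_j-\pi\| .
\]
Finally $\|e_j-\gamma_A\|^2=r_A$ and $\|e_j-u_D\|^2\le h_D$, and both $r_A$ and
$h_D$ are at least $t_0$.

(c) Let $\Omega=\Sigma^{-1}$. Then $\Pi_Af=\Omega x_A$ with $x_A$ supported in
$A$. By \citet{MMS94}, $x^T\Omega x$ is a non-negative combination of the terms
$(x_i-x_l)^2$ and $x_i^2$. Take $x=\sum_Ax_A$, and use
$(x_i-x_l)^2\le2x_i^2+2x_l^2$ when $i$ and $l$ lie in different members of $\cA$.
This gives $\|\sum_A\Pi_Af\|^2\le2\sum_A\|\Pi_Af\|^2$. Now apply the
Cauchy--Schwarz inequality to
$\sum_A\|\Pi_Af\|^2=\langle f,\sum_A\Pi_Af\rangle$.

(d) Going from the leaves upwards, match as much positive with negative mass of
$f$ as possible inside each cluster. Match the final remainder with the index
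$0$. The mass left unmatched inside $B$ is $|f(B)|$. For $t<1$, the clusters
with $h_B\le t<h_{\pa(B)}$ form a partition. The pairs with $h_{il}>t$ therefore
have total mass at most the sum of $|f(B)|$ over this partition. Integrating
with respect to $d\sqrt t$ gives the first claim, and (A2) gives the second.
\end{proof}

Let $\cG_j=\{g_{A,C},f_{C,D}:j\in D\subseteq C\subseteq A\}$ and
$\cG=\bigcup_j\cG_j$. Then $|\cG|=O(p^2)$. By Lemma~\ref{lem:geom}, all
$g,g'\in\cG$ satisfy
\begin{equation}\label{gbounds}
\|g\|\le1,\qquad\|g\|_{\cC}\le cL,\qquad
|\Cov(\xi(g),\xi(g'))-\langle g,g'\rangle|\le L^{-3}.
\end{equation}

\begin{lemm}\label{lem:event}
(a) Each $\cG_j$ can be split into $L^{O(1)}$ parts of diameter at most $1/L$.
For fixed $C$, the family $\{g_{A,C}:A\supseteq C\}$ can be split into $O(L^4)$
such parts.

(b) Let $|S_0|\le s$, and let $\varsigma(g)$ be the standard deviation of
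$\xi(g)$. There is an event $\cE$, not depending on $\beta$, with $\PP[\cE]\to1$,
on which for all $g,g'\in\cG$
\[
|W(g)-\langle g,\theta\rangle-\xi(g)|\le\frac1L,\qquad
|\xi(g)|\le3\varsigma(g)\sqrt L,\qquad
|\xi(g)-\xi(g')|\le\frac4{\sqrt L}\ \text{ if }\|g-g'\|\le\frac1L .
\]
\end{lemm}

\begin{proof}
(a) Divide $[p^{-c_0},1]$ into $O(L^4)$ intervals whose endpoints have ratio at
most $1+\kappa$, where $\kappa=1/(16L^3)$, and add the point $0$ as one more
interval. Group the vectors $g_{A,C}$ by the intervals containing $r_A$ and
$r_C$. Clusters containing $j$ are nested. So by Lemma~\ref{lem:geom}(a), two
numerators in a group differ in norm by at most $2\sqrt{\kappa r_A}$. The squared
denominators differ by at most $3\kappa r_A$, and that of $g_{A,C}$ is at least
$r_A/L$. The diameter is thus at most $2\sqrt{\kappa L}+3\kappa L\le1/L$. For
fixed $C$ only $r_A$ varies. The vectors $f_{C,D}$ are grouped in the same way by
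$r_C$ and $h_D$.

(b) Let $\cE$ be the event that the last two inequalities hold and that
$|\xi(e_i-e_j)|\le4\sqrt{Lh_{ij}}$ for all $i<j$. The variance of $\xi(e_i-e_j)$
is at most $(2+\delta)h_{ij}$. Together with \eqref{gbounds}, union bounds give
$\PP[\cE]\to1$.

On $\cE$ the true $\beta$ satisfies \eqref{dantzig}. Let
$x=\sqrt n(\hat\beta-\beta)/\sigma$. As $\beta(C)=0$ for null $C$, the minimality
of $\hat\beta$ gives $\|x\|_{\cC}\le2\sum_{C\text{ non-null}}\omega_C|x(C)|$. For
singletons $\omega_C^2=\ell_C$, and for the other clusters
\[
\omega_C^2=\ell_C\tanh\big(\tfrac14\log(h_{\pa(C)}/h_C)\big)
\le\tfrac14\ell_C\log(h_{\pa(C)}/h_C).
\]
The logarithms telescope along each of the at most $s$ paths of non-null
clusters. The Cauchy--Schwarz inequality and \eqref{energy} therefore yield
$\|x\|_{\cC}^2\le csL\|x\|^2$. By \eqref{dantzig} and Lemma~\ref{lem:geom}(d),
\[
\|x\|^2\le x^T\hat\Sigma x+\delta\|x\|_{\cC}^2
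\le8\sqrt L\,\|x\|_{\cC}+\delta\|x\|_{\cC}^2 .
\]
Since $\delta sL\to0$, we get $\|x\|_{\cC}\le csL^{3/2}$. Finally
$W(g)-\langle g,\theta\rangle-\xi(g)=g^T(\Sigma-\hat\Sigma)x$, whose absolute
value is at most $c\delta sL^{5/2}\le1/L$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:upper}}

The term $A=C$ in \eqref{weights} shows that $v_k(C)\le1/N_k(C)\le1$. As
$N_k(A)\le p$, replacing $W^2$ by $\min\{W^2,2L\}$ does not change $v_k(C)$.
Hence
\begin{equation}\label{lip}
\log v_k(C)\text{ is $\sqrt{2L}$-Lipschitz in }(W(g_{A,C}))_A
\text{ for the maximum norm.}
\end{equation}

\begin{proof}[Proof of (i)]
Fix $k$, and let $\cA$ be the family of maximal null clusters in $\cC_k$. They
are disjoint. If $\cR_k$ contains a null cluster, then $p^Am_k(A)\le\alpha$ for
some $A\in\cA$. The difficulty is that $F_k$ depends on the statistics used to
test $A$. We remove this dependence by a colouring.

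For $A,B\in\cA$, draw an arrow from $A$ to $B$ if $\|\Pi_Ag_{B',B}\|>2/L$ for
some $B'\supseteq B$. There are no loops, because $g_{B',B}$ is supported outside
$B$. Fix $B$ and choose one vector from each of the $O(L^4)$ parts in
Lemma~\ref{lem:event}(a). An arrow from $A$ to $B$ forces $\|\Pi_Ag\|>1/L$ for a
chosen vector $g$. By Lemma~\ref{lem:geom}(c), each $g$ allows at most $2L^2$ such
clusters $A$. All in-degrees are thus $O(L^6)$, and every subgraph has a vertex
of degree $O(L^6)$. Greedy colouring splits $\cA$ into $O(L^6)$ classes with no
arrow inside a class.

Let $v^\circ$ be $v_k$ with $W(g)$ replaced by $\langle g,\theta\rangle+\xi(g)$.
For $A$ in the class $\cA'$ put
\[
q_A=\frac{|A|v^\circ(A)}{\sum_{B\in\cA'}|B|v^\circ(B)},\qquad\text{so that}\qquad
\sum_{A\in\cA}q_A=O(L^6).
\]
We have $F_k\ge\sum_{B\in\cA'}|B|v_k(B)$. By \eqref{lip}, it follows that
$1/m_k(A)\le cL^{-8}q_A$ on $\cE$. Since $A$ is null,
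$\langle f_{A,D},\theta\rangle=0$. On $\cE$, the inequality $p^Am_k(A)\le\alpha$
therefore implies that for some $D\in\cD_A$, with $f=f_{A,D}$,
\begin{equation}\label{trigger}
\exp(-\xi(f)^2/2)\le cL^{-8}\frac{|D|}{w_A}\,q_A .
\end{equation}
This forces $|\xi(f)|\ge1$, so on $\cE$ we need only consider pairs $(A,D)$ with
$\varsigma(f)\ge1/(3\sqrt L)$.

Fix such a pair and let $z=\xi(f)/\varsigma(f)$. By \eqref{gbounds},
$\|f\|^2\le2\varsigma(f)^2$. Also $f=\Pi_Af$. For every $B\in\cA'$ and
$g=g_{B',B}$ we obtain
\[
|\Cov(\xi(g),z)|\le\frac{\|\Pi_Ag\|\,\|f\|+L^{-3}}{\varsigma(f)}\le\frac3L .
\]
Let $\tilde q_A$ be $q_A$ with each $\xi(g)$ replaced by
$\xi(g)-\Cov(\xi(g),z)z$. It is independent of $z$. By \eqref{lip}, $q_A$ and
$\tilde q_A$ agree up to a constant factor when $|z|\le3\sqrt L$. In particular
$\PP[|z|\le3\sqrt L]\,\EE\tilde q_A\le c\,\EE q_A$. On $\cE$ we have
$|z|\le3\sqrt L$ and $\xi(f)^2\le z^2+1$. Conditioning on $\tilde q_A$,
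\[
\PP[\cE\text{ and }\eqref{trigger}]
\le\PP\Big[e^{-z^2/2}\le cL^{-8}\frac{|D|}{w_A}\tilde q_A\Big]
\le cL^{-8}\frac{|D|}{w_A}\,\EE q_A .
\]
The sum over $D\in\cD_A$ and $A\in\cA$ is $O(L^{-2})$. There are $O(L)$ values of
$k$, so the FWER is at most $\PP[\cE^c]+O(1/L)$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take the power of two $k\in[s,2s)$. Then $C\in\cC_k$, and $j$ is the only active
variable in every cluster of $\cC_k$ which contains it.

We first bound $F_k$. The active variables contribute at most $s/k\le1$. For
$i\notin S_0$ let $B_i$ be the largest null cluster of $\cC_k$ containing $i$. If
$B\supseteq B_i$, then $v_k(B)\le1/N_k(B_i)$. If $i\in B\subseteq B_i$, then
$\langle g_{B_i,B},\theta\rangle=0$ and
$v_k(B)\le\min\{p,\exp(W(g_{B_i,B})^2/2)\}/N_k(B_i)$. Choose one vector from each
part of $\cG_i$ in Lemma~\ref{lem:event}(a). On $\cE$,
\[
\max_{B\in\cC_k,\,B\ni i}v_k(B)\le\frac c{N_k(B_i)}
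\sum_{g\text{ chosen}}\min\{p,e^{\xi(g)^2/2}\}.
\]
Each summand has expectation $O(L)$, because $\varsigma(g)^2\le1+L^{-3}$. If
$N_k(B_i)<p$, then $\pa(B_i)$ lies in $\cC_k$ and is non-null, so it equals
$i\wedge l$ for some $l\in S_0$. By \eqref{harmonic},
\[
\sum_{i\notin S_0}\frac1{N_k(B_i)}
\le1+\frac1k\sum_{l\in S_0}\sum_{i=1}^p\frac1{|i\wedge l|}\le2+L .
\]
By Markov's inequality, $F_k\le L^{O(1)}$ with probability tending to one. By
Lemma~\ref{lem:event} and a union bound over the parts of $\cG_j$, also
\begin{equation}\label{pathnoise}
\max_{g\in\cG_j}|W(g)-\langle g,\theta\rangle|\le c\sqrt{\log L}
\end{equation}
with probability tending to one. We work on these two events.

Let $B\in\cC_k$ contain $C$, and let $A$ attain the minimum defining $v_k(B)$.
Let $D$ attain the inner minimum in \eqref{limit} for this $A$, and put
$x=\log(N_s(A)/|D|)\ge\log s$. The assumption on $\beta_j$, and a comparison of
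$D$ with $\{j\}$, give
\[
\theta_j^2(\rho_D-R_A^2)\ge2(1+\eta)x,\qquad r_A/L\le(\rho_D-R_A^2)/x .
\]
Let $D'\in\cD_B$ contain $D$ and have the same type. Then
$\rho_{D'}\ge\rho_D-2r_A/L$. Using Lemma~\ref{lem:geom}(a), $r_B\le r_A$, and the
inequality $y^2/(y+y')\ge y-y'$, we find
\[
\langle g_{A,B},\theta\rangle^2+\langle f_{B,D'},\theta\rangle^2
\ge\theta_j^2\big(\rho_D-R_A^2-4r_A/L\big)\ge2(1+\eta)(x-4).
\]
As $\log L=o(x)$, \eqref{pathnoise} gives
$W(g_{A,B})^2+W(f_{B,D'})^2\ge(2+\eta)x$. Since $N_k(A)\le2N_s(A)$,
\[
p^Bm_k(B)\le\frac{w_B}{|B|}\,L^8F_k\,\frac{N_k(A)}{|D'|}\,e^{-(1+\eta/2)x}
\le L^{O(1)}s^{-\eta/2}\le\alpha .
\]
This holds for all such $B$, and so $C\in\cR_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{theo:lower}}

Put $Q=L^6$. Call $j$ \emph{regular} if $r_A\le(1+4/L)h_D$ for all clusters with
$j\in A\subset D$ and $|A|\le|D|/Q$.

\begin{lemm}\label{lem:regular}
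All but $O(p/L^2)$ variables are regular.
\end{lemm}

\begin{proof}
Let $K=\lceil L\rceil$, and let $D^*$ be a non-singleton cluster which is maximal
for its type. Call $A\subset D^*$ bad if $|A|\le|D^*|/Q$ and
$r_A>(1+1/K)h_{D^*}$. Suppose that $A_0,\dots,A_K$ are disjoint and bad, and pick
$j_l\in A_l$. Predicting each $j_l$ by the mean of the others gives
\[
\frac1{K+1}\sum_lr_{A_l}
\le\frac1{K+1}\sum_l\Big\|e_{j_l}-\frac1K\sum_{m\ne l}e_{j_m}\Big\|^2
=\frac1{2K^2}\sum_{l\ne m}\|e_{j_l}-e_{j_m}\|^2\le\Big(1+\frac1K\Big)h_{D^*},
\]
which is a contradiction. So the bad clusters cover at most $K|D^*|/Q$ variables.
Summing over all $D^*$ gives $O(L^4p/Q)$. Every non-singleton $D$ lies in some
$D^*$ with $h_{D^*}\le(1+2/L)h_D$, so the uncovered variables are regular.
\end{proof}

\begin{lemm}\label{lem:sparse}
For every cluster $A$ other than the full set there is a vector $d$, with
$O(L^4)$ non-zero entries, such that
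\begin{equation}\label{substitute}
\supp(d)\cap A=\emptyset,\qquad\|d-\gamma_A\|^2\le cr_AL^{-3},\qquad
\|e_j-d\|_{\cC}\le c\sqrt{Lr_A}\quad(j\in A).
\end{equation}
\end{lemm}

\begin{proof}
Pick $i_0\in\pa(A)\setminus A$. For $j\in A$ we have
$\|e_j-e_{i_0}\|_{\cC}\le2\sqrt{r_A}$. By Lemma~\ref{lem:geom}(b) and (d),
$\gamma_A-e_{i_0}$ is the mean of a random vector $w(e_i-e_l)/\sqrt{h_{il}}$,
with $i,l\notin A$ and a fixed $w\le c\sqrt{Lr_A}$. This vector is at most $2w$ in
both norms. Let $d$ be $e_{i_0}$ plus the average of $\lceil L^4\rceil$
independent copies. Then $\EE\|d-\gamma_A\|^2\le4w^2/L^4$, and some realization
satisfies \eqref{substitute}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lower}]
Suppose that the assertion fails. By Lemma~\ref{lem:regular}, at least $p/(2L)$
regular variables $j$ then have a cluster $C_j\ni j$, $|C_j|\le p/(2s)$, with the
following property:
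\begin{equation}\label{contra}
\begin{gathered}
\PP[\cR\text{ contains a subset of }C_j]>\alpha+\eta\quad\text{whenever}\\
|S_0|\le s,\quad j\text{ is isolated},\quad\theta_j^2\ge(1-\eta)t_s(j,C_j).
\end{gathered}
\end{equation}

\emph{Step 1: a hardest ancestor.} Fix such a $j$, and write $C=C_j$ and
$t=t_s(j,C)$. Put
\[
\phi(D)=t\rho_D/2+\log|D|,\qquad\psi(A)=tR_A^2/2+\log N_s(A).
\]
Let $A=A_j$ be the smallest maximizer of $\psi$ among the clusters containing
$C$. By \eqref{limit}, $\phi(D)\le\psi(A)$ whenever $j\in D\subseteq C$. The case
$D=\{j\}$ gives $tr_A\le2L$. We claim that
\begin{equation}\label{hard}
\phi(D)\le\psi(A)+\log Q\quad\text{and}\quad N_s(A)/|D|\ge s/Q
\qquad\text{whenever }j\in D\subseteq A .
\end{equation}
This is clear for $D\subseteq C$. For $D\supset C$ with $|D|<Q|C|$ it follows by
comparison with $C$. Otherwise, let $A'\supseteq C$ be the largest cluster with
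$|A'|\le|D|/Q$. Then $\psi(A')<\psi(A)$ and $R_{A'}^2\ge R_A^2$, so
$N_s(A')<N_s(A)\le p$. Hence $N_s(A)>N_s(A')=s|\pa(A')|>s|D|/Q$. Regularity gives
$\rho_D\le R_{A'}^2+4h_D/L$, and $th_D\le tr_A\le2L$. Therefore
$\phi(D)\le\psi(A')+4-\log(s/Q)\le\psi(A)$. This proves \eqref{hard}. Taking
$D=A$ shows that $A$ is not the full set.

\emph{Step 2: a homogeneous family.} Choose $b_j>0$ such that $b_j^2$ lies in
$[(1-\eta)t,(1-\eta/2)t]$ and is an integer power of $(1-\eta/2)/(1-\eta)$. Since
$1\le t\le2Lp^{c_0}$, there are $O(L)$ possible values. By the pigeonhole
principle, there is a set $G$ of at least $p/L^{O(1)}$ of our variables on which
\begin{itemize}
\item $b_j=b$, $\lfloor\log_2|A_j|\rfloor$ and
$\nu=2^{\lfloor\log_2|\pa(A_j)|\rfloor}$ are constant;
\item each of $r_{A_j}$ and $h_{\pa(A_j)}$ varies by a factor of at most
$1+L^{-6}$.
\end{itemize}
Let $\cA$ consist of the maximal clusters among the $A_j$, $j\in G$. They are
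disjoint. Let $A(j)\in\cA$ be the one containing $j$. Put $N=\min\{s\nu,p\}$. For
$j\in G$ and $j\in D\subseteq A(j)$ we have
\begin{equation}\label{subcritical}
x_D:=\log\frac N{|D|}\ge\log\frac s{4Q}\ge\frac{\log s}2,\qquad
\sigma_D^2:=b^2\big(\rho_D-R_{A(j)}^2\big)\le2(1-\eta/3)\,x_D .
\end{equation}
To see this, apply \eqref{hard} to the smaller of $D$ and $A_j$, and use
$|A(j)|\le2|A_j|$, $b^2|r_{A(j)}-r_{A_j}|\le2L^{-5}$ and $\log Q=o(\log s)$. In
particular $b^2r_A\le2L$ and $|A|\le4Qp/s$ for all $A\in\cA$.

\emph{Step 3: shared substitutes.} We choose vectors $d_A$, $A\in\cA$, with
$O(L^4)$ non-zero entries, which satisfy \eqref{substitute} and take only
$O(L^4p/\nu)$ distinct values.

Group the $A\in\cA$ by the largest cluster of size less than $2\nu$ which
contains $\pa(A)$. There are at most $p/\nu$ groups. Within a group the parents
are nested, since each has at least $\nu$ elements. In each group pick one member
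$A^*$, and take its vector $d$ from Lemma~\ref{lem:sparse}. Assign $d$ to all
members which are disjoint from $\supp(d)$. The other $O(L^4)$ members receive
their own vectors from Lemma~\ref{lem:sparse}.

We check \eqref{substitute} for a member $A$ which received $d$. Let $j\in A$ and
$j^*\in A^*$. As $d$ vanishes on $A$,
\[
r_A+\|d-\gamma_A\|^2=\|e_j-d\|^2=h_{\pa(A)}+\|Z_{\pa(A)}-d\|^2 .
\]
The same identities hold for $A^*$ and $j^*$. Moreover
$\|Z_{\pa(A)}-Z_{\pa(A^*)}\|^2=|h_{\pa(A)}-h_{\pa(A^*)}|\le r_AL^{-6}$. So the two
right-hand sides differ by at most $cr_AL^{-3}$, and
$\|d-\gamma_A\|^2\le cr_AL^{-3}$ follows. The last bound in \eqref{substitute}
holds because $\|e_j-e_{j^*}\|_{\cC}\le c\sqrt{r_A}$.

For $j\in G$ write $d_j=d_{A(j)}$ and $\Delta_j=b(e_j-d_j)$. Then $\Delta_j$ is
within distance $c/L$ of $b(e_j-\gamma_{A(j)})$, whose norm is at most
$\sqrt{2L}$. Also $\|\Delta_j\|_{\cC}\le cL$. For $i,j\in A$ we have
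$\langle e_i-\gamma_A,e_j-\gamma_A\rangle=\rho_{i\wedge j}-R_A^2$. For $j\in A$
and $i\in A'$, with $A\ne A'$ in $\cA$, Lemma~\ref{lem:geom}(a) and (b) give
\[
\langle e_i-\gamma_{A'},e_j-\gamma_A\rangle
=-\sum_{l\in A}(\gamma_{A'})_l\,(\rho_{l\wedge j}-R_A^2)\le0 .
\]
With Lemma~\ref{lem:geom}(d), we conclude that for some $\kappa=O(L^{-1/2})$ and
all $i,j\in G$,
\begin{equation}\label{dominate}
\Delta_i^T\hat\Sigma\Delta_j\le\Gamma_{ij}+\kappa,\qquad
\Gamma_{ij}=\begin{cases}\sigma_{i\wedge j}^2&\text{if }A(i)=A(j),\\
0&\text{otherwise.}\end{cases}
\end{equation}

\emph{Step 4: two priors.} Let $M=\lfloor s/L^{c_1}\rfloor$ for a large constant
$c_1$. Draw $J_1,\dots,J_M$ uniformly from $G$ and $U$ uniformly from
$\{1,\dots,M\}$, all independently. Put $J=J_U$ and
\[
\theta^{(0)}=b\sum_{m=1}^Md_{J_m},\qquad
\theta^{(1)}=\theta^{(0)}+\Delta_J=be_J+b\sum_{m\ne U}d_{J_m}.
\]
Both vectors are $s$-sparse. A given variable shares a cluster of size at most
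$4Qp/s$ with $J$ with probability at most $4Qp/(s|G|)=L^{O(1)}/s$. If $c_1$ is
large, then with probability tending to one this happens for none of the
$O(ML^4)$ support points of the $d_{J_m}$, $m\ne U$. In that case $J$ is isolated
in $\theta^{(1)}$, $\theta^{(1)}_J=b$, and $\theta^{(0)}$ vanishes on
$A(J)\supseteq C_J$.

Let $\mathbf d=(d_{J_1},\dots,d_{J_M})$, which determines $\theta^{(0)}$. Consider
the event that $\cR$ contains a set disjoint from $\supp(\theta^{(0)})$. If the
data are generated from $\theta^{(0)}$, it has probability at most $\alpha$. If
they are generated from $\theta^{(1)}$, it has probability at least
$\alpha+\eta-o(1)$, by \eqref{contra}. To reach a contradiction, we show that the
two laws of $(\by,\mathbf d)$ have total variation distance $o(1)$.

This distance is $\frac12\EE|\Lambda-1|$, where
\[
\Lambda=\sum_{j\in G}\pi_j\exp\big(\xi(\Delta_j)-\Delta_j^T\hat\Sigma\Delta_j/2\big),
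\qquad
\pi_j=\PP[J=j\mid\mathbf d]=\frac{\#\{m:d_{J_m}=d_j\}}{M\,\#\{i\in G:d_i=d_j\}} .
\]
The weights $\pi_j$ are constant on each set $A\cap G$, $A\in\cA$. Their
numerators are binomial. With the count of distinct values from Step 3, this
gives
\begin{equation}\label{collision}
\EE\sum_{j\in G}\pi_j^2\le\frac{O(L^4p/\nu)}{M|G|}+\frac1{|G|}
\le\frac{L^{O(1)}}N .
\end{equation}

\emph{Step 5: the likelihood ratio.} For $D\subseteq A\in\cA$ let
$V_D=b\big((\rho_A-R_A^2)^{1/2}\zeta_A+Z_D-Z_A\big)$, independently of
$\mathbf d$. The vector $(V_{\{j\}})_{j\in G}$ has covariance $\Gamma$. Put
$E_j=\exp(V_{\{j\}}-\Gamma_{jj}/2)$ and $\Lambda'=\sum_j\pi_jE_j$. Given
$\mathbf d$, apply Kahane's inequality with \eqref{dominate}. For an independent
standard normal $\zeta$ it gives
\[
\EE|\Lambda-1|\le\EE\big|e^{\sqrt\kappa\,\zeta-\kappa/2}\Lambda'-1\big|
\le\EE|\Lambda'-1|+o(1).
\]

Let $\chi_j$ be the indicator that $V_D\le\sigma_D^2+\eta x_D/6$ for all $D$ with
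$j\in D\subseteq A(j)$, and let $\Lambda''=\sum_j\pi_jE_j\chi_j$. Under the law
with density $E_j$, the variables $V_D-\sigma_D^2$ are distributed as a Brownian
motion at the times $\sigma_D^2$. By \eqref{subcritical},
$\eta x_D/6\ge(\eta/24)(\sigma_D^2+\log s)$. A Brownian motion ever crosses the
line $y\mapsto(\eta/24)(y+\log s)$ with probability $s^{-\eta^2/288}$. Hence
$\EE E_j\chi_j\to1$ uniformly in $j$. It follows that $\EE\Lambda''\to1$ and
$\EE|\Lambda'-\Lambda''|\to0$.

If $A(i)\ne A(j)$, then $\EE E_iE_j=1$. If $A(i)=A(j)$, let $D=i\wedge j$.
Integrating out the independent increments below $D$ and using
\eqref{subcritical},
\[
\EE E_i\chi_iE_j\chi_j
\le\EE\big[e^{2V_D-\sigma_D^2}\,1\{V_D\le\sigma_D^2+\eta x_D/6\}\big]
\le e^{\sigma_D^2/2+\eta x_D/6}\le\frac N{|i\wedge j|}\,s^{-\eta/12}.
\]
For such pairs $\pi_i=\pi_j$. By \eqref{harmonic} and \eqref{collision},
\[
\EE(\Lambda'')^2\le1+(1+L)Ns^{-\eta/12}\,\EE\sum_j\pi_j^2
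\le1+L^{O(1)}s^{-\eta/12}\to1 .
\]
Thus $\EE|\Lambda''-1|\to0$, and so $\EE|\Lambda-1|\to0$. This is the required
contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:random}}

\begin{proof}
Let $h^*_{ij}=1-e_i^T\Sigma^*e_j$. Bernstein's inequality for products of
Gaussian variables, with a union bound over $O(p^4)$ terms, shows that
$\Sigma^*$ satisfies (A2) with $\delta_0=O(\sqrt{L/n})$, with probability tending
to one. On this event the dissimilarities lie within factors $1\pm\delta_0$ of
$h^*_{ij}$. The single linkage height of $(i,j)$ is the minimum, over paths from
$i$ to $j$, of the largest dissimilarity on the path. This operation is monotone
and homogeneous, and it leaves $h^*$ unchanged. Since $h^*\le1$, we get
$|h_{ij}-h_{ij}^*|\le\delta_0h^*_{ij}$ also after truncation. This proves (A1).

For $i\ne j$ and $l$ in $\{0,\dots,p\}$ we have
$(e_i-e_j)^T\Sigma e_l=h_{jl}-h_{il}$, and likewise for $\Sigma^*$. If
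$h_{il}>2h_{ij}$, then also $h_{il}^*>h_{ij}^*$, and both differences vanish by
the ultrametric inequality. Otherwise $h_{il}$ and $h_{jl}$ are at most
$2h_{ij}$. In both cases $|(e_i-e_j)^T(\Sigma-\Sigma^*)e_l|\le c\delta_0h_{ij}$.
By symmetry,
\[
|(e_i-e_j)^T(\Sigma-\Sigma^*)(e_{i'}-e_{j'})|
\le c\delta_0\min\{h_{ij},h_{i'j'}\}.
\]
Together with (A2) for $\Sigma^*$, this gives (A2) for $\Sigma$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:fixed}}

\begin{proof}
Let $\anc(j)$ be the family of non-singleton clusters containing $j$, and put
$m_j=m_{\{j\}}(\anc(j))$. Draw $S$ uniformly from the subsets of $\{1,\dots,p\}$,
and let $\cF=\{C\in\cC:C\cap S\ne\emptyset\}$. With probability at least $1/4$,
$S$ misses $j$ and meets $\pa(\{j\})$. Then $\{j\}\notin\cF$ and
$m_{\{j\}}(\cF)\le m_j$. Averaging the condition on the weights over $S$ gives
$\sum_j1/m_j\le4$. So $m_j\ge p/L$ for all but at most $4p/L$ variables.

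Fix such a $j$ and let $S_0=\{j\}$. By monotonicity, a first false rejection
requires $\tilde p^{\,C}m_C(\cF_0)\le\alpha$ for a null $C$, where $\cF_0$ is the
family of non-null clusters. This has probability at most $\alpha$. If no false
rejection occurs, a step which rejects $\{j\}$ starts from a subset of $\anc(j)$,
and so $\tilde p^{\,\{j\}}\le L/p$.

Take $d$ from Lemma~\ref{lem:sparse} for $A=\{j\}$. Under the $s$-sparse parameter
$\theta_jd$, the set $\{j\}$ is null, and the event $\tilde p^{\,\{j\}}\le L/p$
has probability at most $L/p$. The squared distance between the means of
$\by/\sigma$ under $\theta_jd$ and $\theta_je_j$ is
\[
\mu^2=\theta_j^2(e_j-d)^T\hat\Sigma(e_j-d)=(1+o(1))\,\theta_j^2r_{\{j\}}
\le(1-\eta+o(1))\,2L .
\]
By the Neyman--Pearson lemma, the event has probability at most
$\Phi(\mu-\Phi^{-1}(1-L/p))$ under $\theta_je_j$, where $\Phi$ is the standard
normal distribution function. This tends to zero.
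\end{proof}

\begin{thebibliography}{99}

\bibitem[Abraham et al.(2024)]{ACR24}
Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary
for sparse sequences. \emph{Ann. Statist.} 52.

\bibitem[Berestycki(2017)]{Be17}
Berestycki, N. (2017). An elementary approach to Gaussian multiplicative chaos.
\emph{Electron. Commun. Probab.} 22.

\bibitem[Cand\`es and Tao(2007)]{CT07}
Cand\`es, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when
$p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.

\bibitem[Evans and Matsen(2012)]{EM12}
Evans, S. N. and Matsen, F. A. (2012). The phylogenetic Kantorovich--Rubinstein
metric for environmental sequence samples. \emph{J. R. Stat. Soc. B} 74, 569--592.

\bibitem[Fithian and Lei(2022)]{FL22}
Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate
control under dependence. \emph{Ann. Statist.} 50, 3091--3118.

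\bibitem[Goeman and Finos(2012)]{GF12}
Goeman, J. J. and Finos, L. (2012). The inheritance procedure: multiple testing of
tree-structured hypotheses. \emph{Stat. Appl. Genet. Mol. Biol.} 11, 1--18.

\bibitem[Goeman and Solari(2010)]{GS10}
Goeman, J. J. and Solari, A. (2010). The sequential rejection principle of
familywise error control. \emph{Ann. Statist.} 38, 3782--3810.

\bibitem[Guo et al.(2021)]{GRBC21}
Guo, Z., Renaux, C., B\"uhlmann, P. and Cai, T. T. (2021). Group inference in high
dimensions with applications to hierarchical testing. \emph{Electron. J. Stat.} 15.

\bibitem[Jin et al.(2014)]{JZZ14}
Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in
high dimensional variable selection. \emph{J. Mach. Learn. Res.} 15, 2723--2772.

\bibitem[Kahane(1985)]{Ka85}
Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec}
9, 105--150.

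\bibitem[Kotekal and Gao(2021)]{KG21}
Kotekal, S. and Gao, C. (2021). Minimax rates for sparse signal detection under
correlation. arXiv:2110.12966.

\bibitem[Lahouel et al.(2015)]{LGY15}
Lahouel, K., Geman, D. and Younes, L. (2015). Coarse-to-fine multiple testing
strategies. arXiv:1509.03737.

\bibitem[Mandozzi and B\"uhlmann(2016a)]{MB16a}
Mandozzi, J. and B\"uhlmann, P. (2016a). Hierarchical testing in the
high-dimensional setting with correlated variables. \emph{J. Amer. Statist. Assoc.}
111, 331--343.

\bibitem[Mandozzi and B\"uhlmann(2016b)]{MB16b}
Mandozzi, J. and B\"uhlmann, P. (2016b). A sequential rejection testing method for
high-dimensional regression with correlated variables. \emph{Int. J. Biostat.} 12,
79--95. arXiv:1502.03300.

\bibitem[Mart\'{\i}nez et al.(1994)]{MMS94}
Mart\'{\i}nez, S., Michon, G. and San Mart\'{\i}n, J. (1994). Inverse of strictly
ultrametric matrices are of Stieltjes type. \emph{SIAM J. Matrix Anal. Appl.} 15,
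98--106.

\bibitem[Meinshausen(2008)]{Me08}
Meinshausen, N. (2008). Hierarchical testing of variable importance.
\emph{Biometrika} 95, 265--278.

\bibitem[Meinshausen(2015)]{Me15}
Meinshausen, N. (2015). Group bound: confidence intervals for groups of variables
in sparse high dimensional regression without assumptions on the design.
\emph{J. R. Stat. Soc. B} 77, 923--945.

\bibitem[Pisier(1981)]{Pi81}
Pisier, G. (1981). Remarques sur un r\'esultat non publi\'e de B. Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle 1980--1981}, expos\'e 5.

\bibitem[Renaux and B\"uhlmann(2021)]{RB21}
Renaux, C. and B\"uhlmann, P. (2021). Efficient multiple testing adjustment for
hierarchical inference. arXiv:2104.15028.

\bibitem[Sengupta and Janson(2026)]{SJ26}
Sengupta, S. and Janson, L. (2026). Co-sufficient weighting: leveraging sparsity
for more powerful variable selection in the linear model. arXiv:2610.42122.

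\bibitem[Zhang and Zhang(2014)]{ZZ14}
Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional
parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B} 76,
217--242.

\end{thebibliography}
\end{document}
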